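\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\avg}{\mathrm{avg}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{How Often Can Gradient Descent Take a Long Step?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work determines how much a long step of a given size can add to a periodic pattern of nonnegative stepsizes that remains stable on all smooth convex functions. Suppose gradient descent uses only the stepsizes $1/L$ and $b/L$. Evenly spaced long steps force the average stepsize below $2/L$. We show that for large $b$, uneven spacing does strictly better, and that the supremum of the average is $(2+\Theta(1/\log^2 b))/L$. The bound behind this holds whatever the other stepsizes are. It implies that every predetermined nonnegative schedule with $k$ distinct stepsizes above $2/L$ has worst-case error $\Omega(LD^2/(2^kT))$, which is attained up to an absolute constant for each $k$ and all large $T$.
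\end{abstract}

\section{Introduction}
This work finds the limit of what one long stepsize can do for gradient descent, including the order of the second term. That term is positive for an unexpected reason: long steps can be taken more often when they are spaced unevenly.

Let $f\colon\mathbb{R}^n\to\mathbb{R}$ be convex with $L$-Lipschitz gradient and a minimizer $x_\star$. The dimension is unrestricted. We study
\[ x_{i+1}=x_i-\frac{h_i}{L}\nabla f(x_i) \]
with predetermined stepsizes $h_i\geq0$, and call a step \emph{long} if $h_i>2$. Put $D=\|x_0-x_\star\|$. For a schedule $h$ of length $T$, let $R(h)$ be the supremum of $(f(x_T)-f(x_\star))/LD^2$ over all instances. A \emph{pattern} is a finite schedule applied cyclically, and $\avg(h)$ is its mean entry.

Grimmer~\cite{G} showed that patterns with a property he called straightforwardness improve the classical guarantees by the factor $\avg(h)$. His best example has five distinct long stepsizes and $\avg(h)\approx5.83$. To find limits that do not depend on a proof technique, we work with a weaker requirement. A pattern is \emph{stable} if
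\begin{enumerate}
\item[(i)] $(f(x_i)-f(x_\star))/LD^2$ is bounded uniformly over all $i$ and all instances, and
\item[(ii)] $f(x_i)\to f(x_\star)$ whenever $f$ has bounded level sets.
\end{enumerate}
Every straightforward pattern is stable (Section~\ref{sec:stable}).

Consider patterns with entries in $\{1,b\}$. On a suitable Huber function, $\ell$ unit steps followed by one step $b$ multiply the distance to $x_\star$ by $(b-1)/(\ell+1)$. So evenly spaced long steps need $b-1<\ell+1$, which says $\avg(h)<2$. By the AM--GM inequality, making the gaps uneven only increases the product of these ratios. One would therefore expect even spacing to be the most stable choice. It is not. Throughout, $c,C,b_0$ denote positive absolute constants.

\begin{theorem}\label{thm:main}
For $b\geq b_0$,
\[ 2+\frac{c}{\log^2b}\ \leq\ \sup\{\avg(h): h\text{ is stable with entries in }\{1,b\}\}\ \leq\ 2+\frac{C}{\log^2b}\ . \]
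An explicit pattern with three long steps per cycle gives the left inequality. Every stable pattern with entries in $\{1,b\}$ and at most two long steps per cycle has $\avg(h)<2$.
\end{theorem}

The larger average is a real gain in speed. On sufficiently ill-conditioned strongly convex problems, our pattern has a strictly better worst-case linear rate than every stable evenly spaced pattern with the same two stepsizes (Section~\ref{sec:uneven}).

The right inequality holds in much greater generality. Let $N_b(h)$ count the entries equal to $b$. Let $V_b(h)$ be the sum of $h$ after every entry of size at least $b$ is reset to one.

\begin{theorem}\label{thm:freq}
For $b\geq b_0$, every stable pattern satisfies
$(b-1)N_b(h)\leq\left(1+C/\log^2b\right)V_b(h)$.
\end{theorem}

So a new long stepsize can at most double the total length contributed by the smaller ones, up to an excess whose order is sharp by Theorem~\ref{thm:main}. These excesses are summable across scales, which gives the following.

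\begin{theorem}\label{thm:k}
Consider schedules and patterns with at most $k\geq1$ distinct long stepsizes and arbitrary entries in $[0,2]$ otherwise.
\begin{enumerate}
\item[(a)] Every such schedule of length $T$ has $R(h)\geq c/(2^kT)$. For fixed $k$ and $T\to\infty$, the best one has $R(h)\leq(1+o(1))/(2^{k+3}T)$.
\item[(b)] Every such stable pattern with smallest long stepsize $b_1$ has $\avg(h)\leq(1+C/\log b_1)\,2^{k+1}$. There are such stable patterns with $b_1$ arbitrarily large and $\avg(h)$ arbitrarily close to $2^{k+1}$.
\end{enumerate}
\end{theorem}

Without restrictions on the stepsizes, the optimal rate is known. Grimmer, Shu and Wang~\cite{GSW1} built straightforward patterns with unbounded averages, and their Proposition~3.5 is the Huber obstruction above. The silver schedule of Altschuler and Parrilo~\cite{AP} attains $O(T^{-\log_2(1+\sqrt2)})$, as do the composed schedules of~\cite{GSW2,ZJ}. Lower bounds by Ma and Chen~\cite{MC}, Jung, Cho and Yun~\cite{JCY}, and Ye and Liu~\cite{YL} led to the proof by Jeong and Hong~\cite{JH} that this rate is sharp.

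The last two works are the closest to ours. For any selected long steps $b_1,\dots,b_m$, with the steps before, between and after them summing to $\ell_1,\dots,\ell_{m+1}$, Lemma~2.4 of~\cite{YL} gives
\begin{equation}\label{eq:YL}
R(h)\geq\frac{c}{1+\ell_{m+1}}\prod_{A=1}^m\left(\frac{b_A-2}{\gamma(a+\ell_A)}\right)^2
\end{equation}
for every $\gamma>1$ and some $a=a(\gamma)$. The general construction of~\cite{JH} loses a factor $1+O(1/\log b)$ per long step. They reduce the error to $O(1/\log^2b)$ for groups of intervals that are close to the silver proportions. Theorem~\ref{thm:freq} has the squared logarithm with no structural assumption. Theorem~\ref{thm:main} shows that some loss is unavoidable. In particular, \eqref{eq:YL} \emph{is false with $\gamma=1$, whatever the constant $a$}: our stable pattern has mean gap at most $b(1-c/\log^2b)$, so for large $b$ the product would grow exponentially over its cycles.

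\medskip\noindent{\bf Outline.} After a sketch of the ideas, Section~\ref{sec:stable} collects basic facts. Section~\ref{sec:uneven} analyzes the uneven pattern, Section~\ref{sec:lower} proves Theorem~\ref{thm:freq}, and Section~\ref{sec:k} proves Theorem~\ref{thm:k}. Section~\ref{sec:future} lists open questions.

\subsection{Sketch of Proof Technique - The Price of Turning}
A trajectory that overshoots at every long step returns to the same side of the minimizer after two of them. If it stays on a line, it meets the same slope there. Its gradient norms then have period two and cannot exploit gaps of period three. To change the slope by a factor $1+\varepsilon$, the trajectory has to turn through an angle of order $\sqrt\varepsilon$. During about $b$ unit steps, such a turn costs a fraction of order $\varepsilon/\log b$ of the gradient norm. Lemma~\ref{lem:slow} shows that this price must be paid, and Lemma~\ref{lem:turn} shows that it suffices.

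Perturbing the gaps by a relative amount $\varepsilon$ therefore helps the adversary by order $\varepsilon^2$, through AM--GM, and costs it order $\varepsilon/\log b$. The best choice has $\varepsilon$ of order $1/\log b$ and gains order $1/\log^2b$.

\section{Stable Stepsize Patterns}\label{sec:stable}
We normalize $L=1$, $x_\star=0$ and $f(x_\star)=0$. For each iterate, and for $i=\star$, write
\[ g_i=\nabla f(x_i),\qquad z_i=x_i-g_i,\qquad \phi_i=f(x_i)-\tfrac12\|g_i\|^2\geq0\ . \]
If $f$ is $\mu$-strongly convex with $0\leq\mu<1$, the interpolation inequalities~\cite{THG} imply
\begin{equation}\label{eq:interp}
\phi_i\geq\phi_j+\ip{g_j}{z_i-z_j}+\tfrac\mu2\|z_i-z_j\|^2\ .
\end{equation}
We take $\mu=0$ unless stated otherwise. Smoothness gives $f(x_{i+1})\leq(1+h_i^2)f(x_i)$. A unit step increases neither $f$ nor the distance to $x_\star$.

A straightforward pattern satisfies (ii) by~\cite[Theorem 2.1]{G}. By definition, it does not increase $f$ over a cycle once $f(x_0)$ is small compared with the square of an upper bound on $\|x_0\|$. That bound may be taken arbitrarily large, so no cycle increases $f$, and (i) follows.

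\begin{lemma}\label{lem:two}
A stable pattern with entries in $\{1,b\}$ and at most two entries equal to $b$ has $\avg(h)<2$.
\end{lemma}
\begin{proof}
Suppose $\avg(h)\geq2$. Doubling the pattern if needed, it has two long steps, separated cyclically by $\ell_1$ and $\ell_2$ unit steps. By AM--GM, $(b-1)^2\geq(1+\ell_1)(1+\ell_2)$. Hence some $\theta\in(1/b,1]$ has $(\theta b-1)^2=(1+\theta\ell_1)(1+\theta\ell_2)$. Let $\delta=(\theta b-1)/(1+\theta\ell_2)$ and $f'(x)=\theta\max\{-\delta,\min\{x,1\}\}$. Then gradient descent has the periodic orbit
$1+\theta\ell_1\to1\to1-\theta b\to-\delta\to1+\theta\ell_1$, contradicting (ii).
\end{proof}

A \emph{run} is a stretch of consecutive iterates, relabeled $x_0,\dots,x_n$, with steps $h_0,\dots,h_{n-1}$. Formally set $h_n=1$, and define the size, energy and slack of the run by
\[ \sigma=\sum_{j=0}^nh_j,\qquad E=\sum_{j=0}^nh_j\left(2(\phi_j-\phi_n)+(2-h_j)\|g_j\|^2\right),\qquad Z=E-\sigma^2\|g_n\|^2\ . \]
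Let $i$ be any index, inside the run or not, or $i=\star$. Sum the identity
\[ \|x_j-z_i\|^2-\|x_j-h_jg_j-z_i\|^2=2h_j\ip{g_j}{z_j-z_i}+h_j(2-h_j)\|g_j\|^2 \]
over $j$ and apply~\eqref{eq:interp}. This gives
\begin{equation}\label{eq:run}
\|x_0-z_i\|^2-\|z_n-z_i\|^2\geq E+2\sigma(\phi_n-\phi_i)+\mu\sum_{j=0}^nh_j\|z_j-z_i\|^2\ .
\end{equation}

\section{Faster Convergence from Unevenly Spaced Long Steps}\label{sec:uneven}
Let $c_0\leq1/8$ be a small absolute constant, fixed below. Set
\[ u=b-1,\qquad\Lambda=2+\log(2u),\qquad d=\lfloor c_0u/\Lambda\rfloor,\qquad\beta=\lceil u-d^2/(6u)\rceil\ . \]
Writing $1^\ell$ for $\ell$ unit steps, our pattern is
\begin{equation}\label{eq:pattern}
h=\left(1^{\beta-d-1},\ b,\ 1^{\beta-1},\ b,\ 1^{\beta+d-1},\ b\right).
\end{equation}
For large $b$ we have $d^2/(12u)\leq u-\beta\leq d^2/(6u)$, so $\avg(h)=1+u/\beta\geq2+c/\log^2b$.

\begin{theorem}\label{thm:uneven}
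For $b\geq b_0$, the pattern~\eqref{eq:pattern} has $\sum_{i\geq0}f(x_i)\leq C(\log b)^2\|x_0\|^2$ on every instance, and so is stable. If $f$ is $\mu$-strongly convex and $\mu>0$ is small enough in terms of $b$, then
\[ \|x_i\|\leq K_{b,\mu}\exp\left(-(1-2\sqrt\mu)\,\avg(h)\,\mu\, i\right)\|x_0\|\ , \]
where $K_{b,\mu}$ depends only on $b$ and $\mu$.
\end{theorem}

For comparison, a pattern with entries in $\{1,b\}$ and average below two contracts $f(x)=\mu x^2/2$ at best by $\exp(-2\mu/(1-\mu b))$ per step, measured in distance over a cycle. For small $\mu$ this is strictly slower.

\subsection{Gradients Turn Slowly During Unit Steps}
The next proof chains suffix averages, in the spirit of the last-iterate analysis of~\cite{SZ}.

\begin{lemma}\label{lem:slow}
Consider a run of unit steps with $2+\log\sigma\leq\Lambda$, and let $\bar g$ be the mean of $g_0,\dots,g_n$. Then $\|g_j\|\geq\|g_n\|$ for all $j$, $E\geq\sum_j\|g_j\|^2$, and
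\[ \sum_{j=0}^n(2j+1)\|g_j-g_n\|^2\leq\Lambda Z,\qquad\sigma^2\|\bar g-g_n\|^2\leq2\Lambda Z\ . \]
\end{lemma}
\begin{proof}
Here $\sigma=n+1$ and $z_{j-1}-z_j=g_j$. So~\eqref{eq:interp} gives $\phi_{j-1}-\phi_j\geq\|g_j\|^2$, and then
\begin{equation}\label{eq:sandwich}
\sum_{l>j}\|g_l\|^2\leq\phi_j-\phi_n\leq\sum_{l>j}\ip{g_j}{g_l}\ .
\end{equation}
The left inequality yields $E\geq\sum_j(2j+1)\|g_j\|^2$, that is,
\begin{equation}\label{eq:Z}
Z\geq\sum_j(2j+1)\left(\|g_j\|^2-\|g_n\|^2\right).
\end{equation}
Let $a_j$ and $\Gamma_j$ be the means of $g_l$ and of $\|g_l\|^2$ over $j\leq l\leq n$. By~\eqref{eq:sandwich}, $\ip{g_j}{a_j}\geq\Gamma_j\geq\|a_j\|^2$. Hence $\|g_j-a_j\|^2\leq\|g_j\|^2-\Gamma_j$. For $j<n$,
\[ a_j-a_{j+1}=\frac{g_j-a_j}{n-j},\qquad\delta_j:=\Gamma_j-\Gamma_{j+1}=\frac{\|g_j\|^2-\Gamma_j}{n-j},\qquad\text{so}\quad\|a_j-a_{j+1}\|^2\leq\frac{\delta_j}{n-j}\ . \]
Let $H=\sum_{l=1}^n1/l\leq\Lambda-1$. Cauchy--Schwarz along the chain $g_j,a_j,a_{j+1},\dots,a_n=g_n$ gives
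\[ \|g_j-g_n\|^2\leq(1+H)\left(\|g_j\|^2-\|g_n\|^2\right). \]
Together with~\eqref{eq:Z}, this proves all claims but the last. For that one, substitute $\|g_j\|^2-\|g_n\|^2=(n-j)\delta_j+\sum_{l\geq j}\delta_l$ into~\eqref{eq:Z}:
\[ Z\geq\sum_{j<n}\left((2j+1)(n-j)+(j+1)^2\right)\delta_j\geq\sigma\sum_{j<n}(j+1)\delta_j\ . \]
Since $\sum_{j<n}\frac1{(j+1)(n-j)}=2H/\sigma$, Cauchy--Schwarz gives $\|a_0-a_n\|^2\leq2HZ/\sigma^2$.
\end{proof}

\subsection{Gradient Norms Nearly Have Period Two}
The long steps of~\eqref{eq:pattern} separate runs $A=0,1,2,\dots$ of unit steps. Their sizes $\sigma_A$ cycle through $\beta-d,\beta,\beta+d$, so $|\sigma_A-u|\leq2d\leq u/4$. Run $A$ has energy $E_A$, slack $Z_A\geq0$, mean gradient $\bar g_A$ and first iterate $y_A$. Let $q_A,p_A,F_A$ be the values of $g,z,\phi$ at its last iterate, and let $G_A=\|q_A\|^2$. Then $y_{A+1}=p_A-uq_A$. Define
\begin{align*}
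v_A&=p_{A+1}-p_A=-uq_A-\sigma_{A+1}\bar g_{A+1}\ ,\\
\omega_A&=u^2G_A-\sigma_{A+1}^2G_{A+1}+2\sigma_{A+1}(F_A-F_{A+1})\ ,\\
W_A&=\omega_A+\Lambda Z_A+d^2G_A\ .
\end{align*}
Apply~\eqref{eq:run} to run $A+1$, with $i$ the last index of run $A$ and then of run $A+1$. This gives
\begin{equation}\label{eq:omega}
\omega_A\geq\|v_A\|^2,\qquad\|\bar g_{A+1}\|^2\geq G_{A+1}\ .
\end{equation}
Until $c_0$ is fixed, the constants $C$ and those in $O(\cdot)$ do not depend on it.

\begin{lemma}\label{lem:period}
$u^2(G_{A+2}-G_A)\leq C(W_A+W_{A+1}+W_{A+2})$.
\end{lemma}
\begin{proof}
Label the three runs $0,1,2$ and put $W=W_0+W_1+W_2$. For $A=0,1$,
\[ u(q_A+q_{A+1})=-v_A-\sigma_{A+1}(\bar g_{A+1}-q_{A+1})+(u-\sigma_{A+1})q_{A+1}\ . \]
By Lemma~\ref{lem:slow} and~\eqref{eq:omega}, each of $\|v_0\|$, $\|v_1\|$, $u\|\bar g_2-q_2\|$ and $u\|q_2-q_0\|$ is therefore $O(\sqrt W)$. Let $P=F_0-F_2-\ip{q_2}{p_0-p_2}$. Then
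\[ P=\left[F_0-F_1+\ip{q_0}{v_0}\right]+\left[F_1-F_2+\ip{\bar g_2}{v_1}\right]+\ip{q_2-q_0}{v_0}+\ip{q_2-\bar g_2}{v_1}\ . \]
The first bracket is nonpositive by~\eqref{eq:interp}. Since $u^2G_1=\|v_1+\sigma_2\bar g_2\|^2$, the second bracket times $2\sigma_2$ equals $\omega_1-\|v_1\|^2-\sigma_2^2(\|\bar g_2\|^2-G_2)\leq\omega_1$. Hence $uP\leq CW$.

Now let $j=0,\dots,n$ index run $0$, and write $\sigma=\sigma_0$. By~\eqref{eq:interp}, $\ip{q_2}{z_j-p_0}\leq\phi_j-F_0+P$. We have $\sum_j(z_j-p_0)=\sum_jjg_j$ and $2\sum_j(\phi_j-F_0)\leq E_0-\sigma G_0$. So summing gives
\[ 2\sum_jj\ip{q_2}{g_j}\leq\sigma(\sigma-1)G_0+Z_0+2\sigma P\ . \]
On the other hand, $\|g_j\|^2\geq G_0$ gives $2\ip{q_2}{g_j}\geq G_2+G_0-2\|q_2-q_0\|^2-2\|g_j-q_0\|^2$. Using Lemma~\ref{lem:slow},
\[ \tfrac12\sigma(\sigma-1)(G_2-G_0)\leq\sigma^2\|q_2-q_0\|^2+(\Lambda+1)Z_0+2\sigma P\leq CW\ .\qedhere \]
\end{proof}

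\subsection{Proof of Theorem~\ref{thm:uneven}}
Put $S_A=E_A+uF_A$. Then $u^2G_A\leq4S_A$ and $W_A\leq C\Lambda S_A$. Fix $a<m$. Unmarked sums are over $a\leq A<m$, and $B=S_a+S_{a+1}+S_m+S_{m+1}$ collects boundary terms.

\medskip\noindent{\bf Step 1: Coefficients of period three average out.}
We have $|t|=2\max\{t,0\}-t$, and the differences $G_{A+2}-G_A$ telescope. So Lemma~\ref{lem:period} gives $u^2\sum|G_{A+2}-G_A|\leq C(\sum W_A+\Lambda B)$. Let $\alpha_A=O(ud)$ have period three and mean $\bar\alpha$. As two and three are coprime, $\alpha_A-\bar\alpha=\gamma_{A-2}-\gamma_A$ for some $\gamma_A=O(ud)$ of period three. Summation by parts yields
\begin{equation}\label{eq:average}
\left|\sum\alpha_AG_A-\bar\alpha\sum G_A\right|\leq\frac{Cd}{u}\left(\sum W_A+\Lambda B\right).
\end{equation}

\noindent{\bf Step 2: Eliminating $\omega_A$.}
By the definition of $\omega_A$,
\[ \sum\frac{u}{\sigma_{A+1}}\,\omega_A=\sum\left(\frac{u^3}{\sigma_{A+1}}-u\sigma_A\right)G_A+O(B)\ . \]
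The coefficients on the right are $O(ud)$. Their mean is $O(d^2)$, because $u^3/\sigma-u\sigma=2u(u-\sigma)+u(u-\sigma)^2/\sigma$ and $0\leq 2u(u-\beta)\leq d^2/3$. Apply~\eqref{eq:average}, recalling that $\Lambda d/u\leq c_0$. For small $c_0$, the resulting multiple of $\sum W_A$ can be absorbed, leaving
\begin{equation}\label{eq:W}
\sum W_A\leq C\left(\Lambda\sum Z_A+d^2\sum G_A+B\right).
\end{equation}

\noindent{\bf Step 3: The gain from uneven gaps.}
The mean of $\sigma_A^2-u^2$ is $\beta^2+2d^2/3-u^2\geq d^2/3$. This is positive even though $\beta<u$. Since $E_A=Z_A+\sigma_A^2G_A$, the bounds~\eqref{eq:average} and~\eqref{eq:W} give
\[ \sum(E_A-u^2G_A)\geq(1-Cc_0)\sum Z_A+\left(\tfrac13-Cc_0\right)d^2\sum G_A-Cc_0B\ . \]
Fix $c_0$ so that also $Cc_0\leq1/6$ here. With $c_b=d^2/(24u^2)$, we obtain
\begin{equation}\label{eq:coercive}
\sum(E_A-u^2G_A)\geq c_b\sum E_A-B/6\ .
\end{equation}

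\noindent{\bf Step 4: Stability.}
Let $j$ range over run $A$. Taking $i=\star$ in~\eqref{eq:run} and~\eqref{eq:interp} gives
\begin{align*}
\|y_A\|^2&\geq\|p_A\|^2+E_A+2\sigma_AF_A+\mu\textstyle\sum_j\|z_j\|^2\ ,\\
\|y_{A+1}\|^2&\leq\|p_A\|^2+u^2G_A-2uF_A-\mu u\|p_A\|^2\ .
\end{align*}
In particular $S_A\leq\|y_A\|^2$ and $\|y_{A+1}\|^2\leq4\|y_A\|^2$, so $S_m+S_{m+1}\leq5\|y_m\|^2$. Subtract the two inequalities, sum, use~\eqref{eq:coercive}, and let $m\to\infty$:
\begin{equation}\label{eq:tail}
\sum_{A\geq a}\Big(c_bE_A+2(\sigma_A+u)F_A+\mu\sum_j\|z_j\|^2+\mu u\|p_A\|^2\Big)\leq\|y_a\|^2+S_a+S_{a+1}\ .
\end{equation}
The values of $f$ along run $A$ sum to $E_A/2+\sigma_AF_A$. So $a=0$ gives $\sum_if(x_i)\leq3\|x_0\|^2/c_b$, which is the first claim.

\medskip\noindent{\bf Step 5: The linear rate.}
Let $t=\sqrt\mu$. In run $A$, $\|z_j-y_A\|^2\leq\sigma_A\sum_l\|g_l\|^2\leq\sigma_AE_A$. Hence $\|z_j\|^2\geq(1-t)\|y_A\|^2-\sigma_AE_A/t$, and this covers $p_A$ as well. Also $F_A\geq\mu\|p_A\|^2/2$ by~\eqref{eq:interp}, which we apply to a fraction $1-t$ of the $F_A$ term. For small $\mu$, the summand in~\eqref{eq:tail} is then at least
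\[ \nu_A\|y_A\|^2+tS_A,\qquad\nu_A=2(1-2t)\mu(\sigma_A+u)\ . \]
Let $U_a$ be the sum of these quantities over $A\geq a$. Throughout run $a+1$ we have $f\leq(1+b^2)S_a$, so $S_{a+1}\leq2\sigma_{a+1}(1+b^2)S_a$. Thus~\eqref{eq:tail} gives $U_a\leq\|y_a\|^2+K_bS_a$, with $K_b$ depending only on $b$. Once $\nu_aK_b\leq t$, this implies $\nu_aU_a\leq U_a-U_{a+1}$. Therefore
\[ \nu_a\|y_a\|^2\leq U_a\leq(1+K_b)\exp\Big(-\sum_{A<a}\nu_A\Big)\|x_0\|^2\ . \]
Run $A$ and the long step after it have total length $\sigma_A+u$, and the distance to $x_\star$ does not increase within a run. The second claim follows.\qed

\section{A Matching Bound on the Frequency of Long Steps}\label{sec:lower}
\begin{theorem}\label{thm:finite}
Let $b\geq b_0$ and $u=b-1$. Let $h$ be a nonnegative schedule with $N=N_b(h)\geq1$ and $V=V_b(h)$. Put $\Xi=N-(1+C/\log^2b)V/u$. Then $R(h)\geq c\exp(2\Xi)/(u+V)$. If $\Xi\geq0$, then also $R(h)\geq c/V$.
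\end{theorem}

Repeating a pattern $s$ times multiplies $\Xi$ and $V$ by $s$. So stability forces $\Xi\leq0$, which is Theorem~\ref{thm:freq}. For entries in $\{1,b\}$ we have $\avg(h)=1+uN/V$. With Lemma~\ref{lem:two} and Theorem~\ref{thm:uneven}, this proves Theorem~\ref{thm:main}.

Following~\cite{MC}, we prescribe vectors with $x_{j+1}=x_j-h_jg_j$ such that $z_j=x_j-g_j$ and $\phi_j:=\ip{z_j}{g_j}$ satisfy
\begin{equation}\label{eq:realize}
\phi_j\geq0\quad\text{and}\quad\ip{z_j}{g_i}\leq\phi_j\qquad\text{for all }i,j\ .
\end{equation}
Then $g_j$ is the projection of $x_j$ onto $Q=\mathrm{conv}\{0,g_0,\dots,g_T\}$. This projection is the gradient of $f(x)=\frac12\|x\|^2-\frac12\mathrm{dist}(x,Q)^2$, which is convex, $1$-smooth and minimized at $0$. So gradient descent on $f$ follows the prescribed points, and $f(x_j)=\phi_j+\frac12\|g_j\|^2$.

\subsection{Turning Through a Prescribed Angle}
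The idea of building a bent trajectory backward along a convex curve is due to Ye and Liu~\cite{YL}. We need partial turns whose cost is quadratic in the angle.

\begin{lemma}\label{lem:turn}
For each $\bar\vartheta<\pi/2$ there is $C_0$ such that the following holds. Let $h_0,\dots,h_{n-1}\geq0$ have $\sigma=1+\sum_{j<n}h_j\geq C_0$, and let $0\leq\vartheta\leq\bar\vartheta$. Then there are $x_j,g_j,z_j=x_j-g_j\in\mathbb{R}^2_+$ with $x_{j+1}=x_j-h_jg_j$ and $x_n=g_n$ such that
\begin{enumerate}
\item[(a)] each $g_j$ maximizes $\ip{z_j}{\cdot}$ over one convex set, which lies between the centered discs of radii $1$ and $\exp(C_0/\log\sigma)$;
\item[(b)] the angle between $x_0$ and $x_n$ is $\vartheta$, and
$\displaystyle-\frac{C_0}{\log\sigma}\leq\log\frac{\|x_0\|}{\sigma\|x_n\|}\leq\frac{C_0\vartheta^2}{\log\sigma}$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $\eta\in[0,1]$, let $a=1+\eta$ and $\mathcal E=\{(p,q):p^2/a+q^2\leq1\}$. Measure angles from the second axis. Let $x_n=g_n$ be the boundary point at angle $\vartheta_*=(\pi/2-\bar\vartheta)/2$.

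Suppose $x_{j+1}=(\xi,\zeta)$ has positive entries and is not interior to $\mathcal E$. We seek $g_j=(p,q)\in\partial\mathcal E$ and a normal vector $z_j=\phi\,(p/a,q)$ with $\phi\geq0$. The update rule requires
\[ p=\frac{\xi}{1+\phi/a-h_j},\qquad q=\frac{\zeta}{1+\phi-h_j}\ . \]
On $\{\phi\geq0:1+\phi/a>h_j\}$, the quantity $p^2/a+q^2$ decreases strictly to zero from a value in $[1,\infty]$. So it equals one at a unique $\phi$, which is continuous in $(\eta,\xi,\zeta)$. The point $x_j=((1+\phi/a)p,(1+\phi)q)$ again has positive entries and is not interior to $\mathcal E$.

The forward step multiplies the two coordinates of $x_j$ by the positive numbers $1-\chi t$ and $1-t$, where $t=h_j/(1+\phi)$ and $\chi=a(1+\phi)/(a+\phi)\geq1$. Since $\|x_j\|\geq(1+\phi)/a$, we get $\|x_j\|-\|x_{j+1}\|\geq h_j/a$. Hence $\|x_0\|\geq\sigma/a$.

Let $\tau_j$ be the logarithm of the tangent of the angle of $x_j$. Bernoulli's inequality $1-\chi t\leq(1-t)^\chi$ gives
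\[ \tau_j-\tau_{j+1}\geq\left(1-\frac1\chi\right)\log\frac1{1-\chi t}\geq\frac{\eta\phi}{a(1+\phi)}\log\frac{\|x_j\|}{\|x_{j+1}\|}\geq0\ . \]
If $\|x_j\|\geq3$, then $\phi\geq1$. Summing, $\tau_0-\tau_n\geq(\eta/4)\log(\sigma/6)$, while $\tau_0=\tau_n$ at $\eta=0$. The function $\log\tan$ is Lipschitz on $[\vartheta_*,\vartheta_*+\bar\vartheta]$. So for large $\sigma$, the intermediate value theorem gives $\eta\leq C_1\vartheta/\log\sigma$ for which $x_0$ has angle $\vartheta_*+\vartheta$. Here $C_1$ depends only on $\bar\vartheta$.

Part (a) and the lower bound in (b) follow, using $\|x_n\|\leq\sqrt a$. Finally, $x_0=g_n+\sum_{j<n}h_jg_j\in\sigma\mathcal E$. The radius of $\mathcal E$ at angle $\psi$ is $(\cos^2\psi+a^{-1}\sin^2\psi)^{-1/2}$, whose logarithm is $\eta$-Lipschitz. So $\|x_0\|\leq\sigma\|x_n\|\exp(\eta\vartheta)$.
\end{proof}

\subsection{The Hard Instance}
Cut the schedule after each step of size at least $b$. This gives blocks $A=1,\dots,m$ and a final piece, numbered $m+1$, whose steps sum to some $\ell\geq0$. Write the last step of block $A$ as $1+ur_A$, where $r_A\geq1$, and the sum of its other steps as $us_A-1$. Then $V=u\sum_As_A+\ell$. Each iterate belongs to the block of the step taken from it, and $x_T$ belongs to the final piece.

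Let $K=\exp(8)$. Call block $A$ \emph{regular} if $1/K\leq s_A\leq K$ and $r_A\leq K^2$. Call it \emph{curved} if $A<m$ and both $A$ and $A+1$ are regular, and \emph{straight} otherwise. Take $C_0$ from Lemma~\ref{lem:turn} for $\cos\bar\vartheta=K^{-12}$. Put $\kappa=6C_0/\log u$, which is as small as we like for $b\geq b_0$. Set $\varepsilon_0=0$ and
\[ (\varepsilon_A,\ w_A)=\begin{cases}\left(|\log s_A|+\log r_A+2\kappa,\ \ s_A\exp(-2\kappa)\right)&\text{if $A$ is curved,}\\ \left(4\log K,\ \ s_A+r_A\right)&\text{if $A$ is straight.}\end{cases} \]
Thus $\varepsilon_A\leq4\log K$ always. Also set $w_{m+1}=2(1+\ell/u)$.

Block $A$ will start at $X_Ae_A$, where $\|e_A\|=1$, $X_1=1$ and $X_{A+1}=\lambda_AX_A$. It lies in the plane spanned by $e_A$ and a new direction orthogonal to everything before. We will use two kinds of estimates for indices $j$ in block $A$. The first is
\begin{equation}\label{eq:entry}
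0\leq\ip{g_j}{e_A}\leq\frac{X_A}{uw_A},\qquad\ip{z_j}{e_A}\geq0\ .
\end{equation}
The second concerns an \emph{end} $(X,e)$ of the block, meaning $(X_A,e_A)$ or $(X_{A+1},e_{A+1})$:
\begin{equation}\label{eq:scale}
|\ip{g_j}{e}|\leq\exp(\varepsilon_A)\frac Xu,\qquad|\ip{z_j}{e}|\leq\exp(\varepsilon_A)\frac uX\,\phi_j\ .
\end{equation}

\noindent{\bf Curved blocks.}
Apply Lemma~\ref{lem:turn} to all steps but the last, so that $\sigma=us_A\geq u/K$, with the angle $\vartheta_A$ given by
\[ \cos\vartheta_A=\exp(-\varepsilon_{A-1}-\varepsilon_A-\varepsilon_{A+1})\ . \]
Scale and embed the result so that it starts at $X_Ae_A$. The last step sends $x_n=g_n$ to $X_{A+1}e_{A+1}=-ur_Ax_n$. Hence $\ip{e_A}{e_{A+1}}=-\cos\vartheta_A$, and
\begin{equation}\label{eq:curved}
|\log\lambda_A-\log(r_A/s_A)|\leq\kappa,\qquad\log\lambda_A\geq\log(r_A/s_A)-\kappa\vartheta_A^2\ .
\end{equation}
In particular $|\log\lambda_A|\leq\varepsilon_A$. All $g_j$ and $z_j$ share a quadrant with $e_A$ and $-e_{A+1}$. Part (a) gives $\|g_j\|\leq\exp(\kappa)\|x_n\|$ and $\phi_j\geq\exp(-\kappa)\|x_n\|\|z_j\|$. Since $u\|x_n\|=X_{A+1}/r_A$, we obtain~\eqref{eq:entry}, and~\eqref{eq:scale} at both ends.

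\medskip\noindent{\bf Straight blocks.}
These are the blocks of~\cite{MC} with some added margin. Let $e_{A+1}$ be the new direction, and use one gradient throughout:
\[ g_j=\frac{X_Ae_A-X_{A+1}e_{A+1}}{u(s_A+r_A)},\qquad\lambda_A^{-2}=\frac{s_A}{r_A}\left(2+\frac{s_A+r_A}{w_{A+1}}\right). \]
The steps sum to $u(s_A+r_A)$, so the block ends at $X_{A+1}e_{A+1}$. Each $z_j$ equals $(1-t)X_Ae_A+tX_{A+1}e_{A+1}$ for some $t\in(0,1)$ with $t/(1-t)\leq s_A/r_A$. This gives~\eqref{eq:entry}. Moreover $u(s_A+r_A)\phi_j=(1-t)X_A^2-tX_{A+1}^2$, so the choice of $\lambda_A$ gives
\begin{equation}\label{eq:straight}
\phi_j\geq\ip{z_j}{e_{A+1}}\frac{X_{A+1}}{uw_{A+1}},\qquad\phi_j\geq\ip{z_j}{e_A}\frac{X_A}{2u(s_A+r_A)}\ .
\end{equation}
If $A+1$ is curved, then $w_{A+1}\leq K$. If $A-1$ is curved, then $A$ is regular and $2(s_A+r_A)\leq K^4$. So~\eqref{eq:scale} holds at each end that is shared with a curved block.

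\medskip\noindent{\bf The final piece.}
Use $g_j=X_{m+1}e_{m+1}/(uw_{m+1})$. Each $z_j$ is a multiple of $e_{m+1}$ with coefficient at least $X_{m+1}/2$. So~\eqref{eq:entry} holds, and
\begin{equation}\label{eq:final}
\phi_T\geq\frac{X_{m+1}^2}{4(u+V)}\ .
\end{equation}

\begin{lemma}
These vectors satisfy~\eqref{eq:realize}.
\end{lemma}
\begin{proof}
Nonnegativity of $\phi_j$, and the inequalities within a block, hold by construction. Let $v$ be one of the vectors $g_j,z_j$ of block $A$, and $v'$ one of a later block $A'\leq m+1$. Each new direction is orthogonal to the past, so
\[ \ip{v}{v'}=\ip{v}{e_{A+1}}\ \ip{e_{A'}}{v'}\prod_{A<J<A'}\ip{e_J}{e_{J+1}}\ . \]
Suppose $A'=A+1$. The second factor is nonnegative. The first is nonpositive unless $A$ is straight and $v=z_j$. In that case, \eqref{eq:entry} and~\eqref{eq:straight} give $\ip{z_j}{g_i}\leq\phi_j$.

Suppose $A'\geq A+2$. The product vanishes unless all blocks in between are curved, in which case $A'\leq m$ and~\eqref{eq:scale} applies to both factors. Also $|\log(X_{A'}/X_{A+1})|\leq\sum_{A<J<A'}\varepsilon_J$. So whichever of the two blocks contains $j$, with $i$ in the other,
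\[ |\ip{z_j}{g_i}|\leq\phi_j\exp\Big(\sum_{J=A}^{A'}\varepsilon_J\Big)\prod_{A<J<A'}\cos\vartheta_J\leq\phi_j\ .\qedhere \]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:finite}}
Give block $A$ the \emph{balance} $\log\lambda_A+s_A-\mathbf 1\{r_A=1\}$. The balances sum to $\log X_{m+1}+\sum_As_A-N$. We bound this sum from below after two transfers between blocks.

First, $\vartheta^2\leq-2\log\cos\vartheta$. So the terms $\kappa\vartheta_A^2$ in~\eqref{eq:curved} total at most $6\kappa\sum_A\varepsilon_A$. We drop them and charge every block a fee of $6\kappa\varepsilon_A$. Second, a straight block has
\[ \lambda_A^{-2}\leq\frac{Y_A}{\min\{1,w_{A+1}\}},\qquad Y_A:=\frac{s_A}{r_A}\left(2+\frac{s_A+r_A}{\max\{1,w_{A+1}\}}\right)\leq s_A(3+s_A)\ . \]
We move the term $\frac12\log\min\{1,w_{A+1}\}$ to block $A+1$. It is zero unless that block is curved.

Using $s-\frac12\log(\gamma s)\geq\frac12(1+\log(2/\gamma))$ for $s,\gamma>0$, we get the following balances before fees.
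\begin{enumerate}
\item Every straight block has at least $-1$, since $s(3+s)\leq\exp(2s)$.
\item A block with $s_A\notin[1/K,K]$ has at least $s_A-1-\frac12\log(s_A(3+s_A))\geq2$.
\item Any other irregular block has $r_A>K^2$ and $Y_A\leq1.01s_A$, so it has at least $0.84$.
\item A regular block just before a block of type 3 has $w_{A+1}>K^2$ and $Y_A\leq2.01s_A$, so it has at least $-0.51$.
\item A curved block just after a straight one has at least
\[ s_A-1-\log s_A+\tfrac12\log\min\{1,s_A\}-\kappa\geq-0.16-\kappa\ . \]
\item Any other curved block has at least $s_A-1-\log s_A+\log r_A\geq c(\varepsilon_A-2\kappa)^2$, by regularity.
\end{enumerate}
Group each irregular block with its predecessor, if that is regular, and with its successor, if that is curved. These groups are disjoint. After fees, each has total at least
\[ \min\{2-1,\ 0.84-0.51\}-0.16-O(\kappa)\geq0\ . \]
A straight block followed by a curved one must be irregular. So the blocks left over are those of type 6 and possibly block $m$. After fees, the former have at least $-C\kappa^2$ each, and the latter has at least $-2$. There are at most $K\sum_As_A\leq KV/u$ curved blocks. Therefore
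\[ \log X_{m+1}\geq N-(1+C\kappa^2)V/u-2\ , \]
and~\eqref{eq:final} proves the first claim.

The second claim follows from the first if $u\leq KV$. Otherwise every $s_A<1/K$, so all blocks are straight and $\lambda_A^{-2}\leq4s_A\leq4V/u\leq1$. Then $X_{m+1}^2\geq u/(4V)$, and~\eqref{eq:final} gives $R(h)\geq1/(32V)$.\qed

\section{Patterns with Several Long Stepsizes}\label{sec:k}
\subsection{The Limits in Theorem~\ref{thm:k}}
Let $h$ have length $T$ and long stepsizes $b_1<\dots<b_k$, decreasing $k$ if there are fewer. Put $M_0=2T$ and $M_j=M_{j-1}+(b_j-1)N_{b_j}(h)$. Then $V_{b_j}(h)\leq M_{j-1}$ and $\sum_ih_i\leq M_k$. Call $j$ \emph{good} if $b_j<b_0$ or $M_j\leq(2+C/\log^2b_j)M_{j-1}$, with $C$ from Theorem~\ref{thm:finite}.

Suppose $1,\dots,J$ are good. Indices with $b_j<b_0$ have $M_j\leq(b_0+1)T$. Together they contribute a bounded factor, and only when $b_1<b_0$. Next, if $j$ is the $i$th index with $M_j>2M_{j-1}$, then $b_jT>M_{j-1}\geq2^iT$. So the factors $M_j/(2M_{j-1})$ over the remaining indices have product at most
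\[ \exp\Big(\sum_{i\geq1}\frac{C}{\max\{i\log2,\ \log b_1\}^2}\Big)\leq1+\frac{C'}{\log b_1}\ . \]
Hence $M_J\leq(1+C''/\log b_1)\,2^{J+1}T$, where $C'$ and $C''$ are absolute.

For a stable pattern every index is good by Theorem~\ref{thm:freq}, which proves the bound in (b). For (a), if $j$ is the first index that is not good, then Theorem~\ref{thm:finite} gives $R(h)\geq c/M_{j-1}$. If all are good, the Huber example~\cite{DT} gives $R(h)\geq1/(2+4\sum_ih_i)\geq1/(2+4M_k)$. In both cases $R(h)\geq c/(2^kT)$.\qed

\subsection{The Constructions in Theorem~\ref{thm:k}}
Borrowing a term from~\cite{ZJ}, call a finite schedule \emph{primitive} if its run has $Z\geq0$ on every instance. The next lemma is a version of the joins in~\cite{GSW2,ZJ} with an inequality in place of their equation for the middle step. A related condition appears in~\cite{Rand}.

\begin{lemma}\label{lem:join}
Let $h'$ and $h''$ be primitive with sizes $\alpha$ and $\beta$. If $u\geq0$ and $u(\alpha+\beta+u)\leq\alpha\beta$, then $(h',1+u,h'')$ is primitive.
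\end{lemma}
\begin{proof}
Note that $u<\beta$. Let $(p,z',\phi')$ and $(q,z'',\phi'')$ be the values of $(g,z,\phi)$ at the ends of the two runs. Put $v=z''-z'$ and $\Delta=2(\phi'-\phi'')$. Two uses of~\eqref{eq:run} and one of~\eqref{eq:interp} give
\[ \beta^2\|q\|^2\leq u^2\|p\|^2-\|v\|^2+\beta\Delta,\qquad\beta\|q\|\leq\|v+up\|,\qquad\Delta\leq-2\ip pv\ . \]
Together these imply $(\beta-u)\Delta\geq2\beta^2\|q\|^2-2u^2\|p\|^2$. They also imply $\|q\|\leq\|p\|$: use the second if $\|v+\beta p\|\leq u\|p\|$, and the other two if not. The joined run has size $\alpha+\beta+u$ and energy $E'+E''+(\alpha+u)\Delta-u^2\|p\|^2$. Substituting the bound on $\Delta$,
\[ Z\geq\frac{\alpha+u}{\beta-u}\big(\alpha\beta-u(\alpha+\beta+u)\big)\left(\|p\|^2-\|q\|^2\right)\geq0\ .\qedhere \]
\end{proof}

Say that an infinite sequence has \emph{speed} $\rho$ if its running mean tends to $\rho$ and it has primitive prefixes at bounded intervals. The all-ones sequence has speed one by Lemma~\ref{lem:slow}. Given a sequence of speed $\rho$ and $\theta\in(0,1)$, choose a primitive prefix $h''$ of length $n$ and size $\beta$. Choose another, $h'$, of size at least $\theta(1+\theta)\beta/(1-\theta)$. By Lemma~\ref{lem:join} and induction,
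\[ (h',\ 1+\theta\beta,\ h'',\ 1+\theta\beta,\ h'',\ \dots) \]
has speed $(1+\theta)\beta/(n+1)$. This approaches $2\rho$ as $\theta\to1$ and $n\to\infty$. Applied first to the all-ones sequence with $h''$ empty, it gives speed near two without long steps. Then $k$ more applications give speed arbitrarily near $2^{k+1}$, using $k$ arbitrarily large long stepsizes.

For a primitive prefix, \eqref{eq:run} with $i=\star$ reads $\|x_0\|^2\geq\|z_n\|^2+\sigma^2\|g_n\|^2+2\sigma\phi_n$. Since $\|z_n\|^2+(\sigma-1)^2\|g_n\|^2\geq2(\sigma-1)\phi_n$, we get $f(x_n)\leq\|x_0\|^2/(4\sigma-2)$. Padding with unit steps to length $T$ proves the rest of (a).

The same inequality gives $\|x_0\|^2-\|z_n\|^2\geq2\sigma f(x_n)$. Append one unit step to the prefix and use the result as a pattern. Its cycles do not increase the distance to $x_\star$, and the values of $f$ at their ends are summable. So it is stable, which proves the rest of (b).\qed

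\section{Future Directions}\label{sec:future}
Uneven spacing lets gradient descent take more long steps than the one-dimensional overshoot ratios suggest, and the gain has order $1/\log^2b$. Our constants are not optimized, and $b_0$ is far too large for the pattern~\eqref{eq:pattern} to be a practical recommendation.

\medskip\noindent{\bf Explicit Constants and Small Examples.}
We do not know whether the excess in Theorem~\ref{thm:main}, multiplied by $\log^2b$, has a limit. We also do not know the smallest $b$ for which the excess is positive, or whether straightforward patterns achieve it. The semidefinite certificates of~\cite{G} are a natural tool for searching among patterns with three long steps.

\medskip\noindent{\bf An Exact Doubling Law.}
Theorem~\ref{thm:k} leaves open whether $\avg(h)\leq2^{k+1}$ holds exactly for stable patterns with $k$ long stepsizes. Our example does not refute this, because Lemma~\ref{lem:slow} concerns unit steps, while the constructions that approach $2^{k+1}$ use short steps near two.

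{\small
\begin{thebibliography}{99}
\bibitem{G} B. Grimmer. Provably faster gradient descent via long steps. arXiv:2307.06324.
\bibitem{GSW1} B. Grimmer, K. Shu and A. L. Wang. Accelerated gradient descent via long steps. arXiv:2309.09961.
\bibitem{AP} J. M. Altschuler and P. A. Parrilo. Acceleration by stepsize hedging: Silver Stepsize Schedule for smooth convex optimization. \emph{Mathematical Programming}, 2025.
\bibitem{GSW2} B. Grimmer, K. Shu and A. L. Wang. Composing optimized stepsize schedules for gradient descent. arXiv:2410.16249.
\bibitem{ZJ} Z. Zhang and R. Jiang. Accelerated gradient descent by concatenation of stepsize schedules. arXiv:2410.12395.
\bibitem{MC} J. Ma and Y. Chen. A lower bound for stepsize-based acceleration of gradient descent. arXiv:2608.10418.
\bibitem{JCY} M. Jung, H. Cho and C. Yun. Stronger lower bounds for (non-)anytime acceleration of gradient descent. arXiv:2609.04032.
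\bibitem{YL} Y. Ye and K. Liu. Silver rate is (almost) optimal for gradient descent. arXiv:2609.09152.
\bibitem{JH} Y. Jeong and Y. Hong. Silver rate is sharp for gradient descent. arXiv:2611.30100.
\bibitem{THG} A. B. Taylor, J. M. Hendrickx and F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. \emph{Mathematical Programming}, 161:307--345, 2017.
\bibitem{SZ} O. Shamir and T. Zhang. Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes. \emph{ICML}, 2013.
\bibitem{DT} Y. Drori and M. Teboulle. Performance of first-order methods for smooth convex minimization: a novel approach. \emph{Mathematical Programming}, 145:451--482, 2014.
\bibitem{Rand} On randomization in smooth convex optimization and beating the silver exponent. arXiv:2612.42935.
\end{thebibliography}}
\end{document}
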